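\documentclass[12pt,reqno]{article}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Ac}{{\mathcal A}}
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Kc}{{\mathcal K}}
\newcommand{\Lc}{{\mathcal L}}
\newcommand{\Oc}{{\mathcal O}}
\newcommand{\wlth}{\mathfrak{w}}
\newcommand{\Wlth}{\mathfrak{W}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\veps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the Aktar--Taflin theorem on smooth solutions to a power utility problem with stochastic volatilities}
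\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An incomplete diffusion market is studied, in which the drift and the volatility of the prices depend on time, on the prices and on exogenous factors. The coefficients are continuous, and Lipschitz in the state. The diffusion matrix is bounded and uniformly non-degenerate, and the market price of risk is bounded.

Under these hypotheses, which are implied by those of Aktar and Taflin, a short proof of their theorem is given: for a power utility of terminal wealth, the value function is $C^{1,2}$ and there is a unique optimal portfolio. The gradient bound comes from comparing the equation at two points, where the quadratic term can be dropped because of its sign. No auxiliary control problem and no change of measure is needed, and the only result quoted from PDE theory is the Schauder theorem for linear equations.
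\end{abstract}

\section{Introduction} \label{sec: intro}

Since Merton \cite{Merton}, a standard way to solve a portfolio problem has been to find a smooth solution of its Hamilton--Jacobi--Bellman (HJB) equation. For a power utility the wealth variable factors out. What remains is a semilinear parabolic equation, quadratic in the gradient, and the main difficulty is to bound this gradient.

This note gives a short proof of the main result of Aktar and Taflin \cite[Theorem 2.4]{AT}, which concerns the following situation.
\begin{itemize}
\item \textbf{Market and objective.} An agent trades a risk-free asset with zero interest rate and $n$ risky assets with log-prices $X$. The drift and the volatility of $X$ depend on time, on $X$ and on a $d$-dimensional factor process $Y$. The agent maximizes the expected power utility of terminal wealth, without portfolio constraints.
\end{itemize}
The result is that the value function is smooth and that there is exactly one optimal portfolio. We prove it for all powers $a<1$, $a\neq0$, assuming Lipschitz coefficients, a bounded and uniformly non-degenerate diffusion matrix, and a bounded market price of risk. All these assumptions are made in \cite{AT}.

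With one factor and constant correlation, Zariphopoulou \cite{Zar} made the HJB equation linear by a power substitution. With several factors this is impossible in general. Pham \cite{Pham} took a logarithm instead, wrote the equation as that of an auxiliary control problem, restricted the controls to a ball, and estimated the gradient through the stochastic representation. Reference \cite{AT} follows this plan for coefficients depending also on time and prices. There the restricted equation is solved by the nonlinear existence theorem \cite[Theorem VI.6.2]{FR}, and the final verification uses Girsanov's theorem and exponential moment bounds.

The closest work, and the simplest earlier treatment known to us, is that of Zawisza \cite{Zaw}, which also covers consumption and recursive utility. He uses a power substitution to make the quadratic term positive definite \cite[Lemma 2.1]{Zaw}, and obtains a classical solution with bounded gradient under hypotheses like ours \cite[Theorem 4.1]{Zaw}. (His coefficients do not depend on time, a restriction which he notes can be relaxed.) After the substitution, his proof again goes through an auxiliary control problem. It uses Lipschitz square roots of matrices, an existence theorem for nonlinear HJB equations with a compact control set, an existence theorem for SDEs with feedback drift, a verification theorem for the auxiliary problem, and a weighted moment estimate for the controlled flow.

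Gradient bounds can also be proved by doubling the space variable, as in Ishii and Lions \cite{IL} and in the weak Bernstein method of Barles \cite{Barles}, where doubling is combined with a change of unknown. Porretta and Priola \cite{PP} and Chaintron \cite{Cha} develop this approach for unbounded coefficients and unbounded solutions. They gain the estimate from the ellipticity of the second order term, by means of matrix inequalities.

We take the substitution from \cite{Zaw} and the principle of doubling after a change of unknown from \cite{Barles}. Our observation is that, once the two are combined, the quadratic term does not have to be estimated. It has the form $Q(t,z,w_z)/w$, where the positive definite quadratic form $Q$ satisfies
\[
 Q(t,z,r)\leq(1+K|z-\bar z|)\,Q(t,\bar z,r).
\]
If a pair of points $z,\bar z$ violates the desired Lipschitz bound, then
\[
 w(t,z)\geq(1+K|z-\bar z|)\,w(t,\bar z).
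\]
So $Q/w$ is no larger at $z$ than at $\bar z$, which is the sign required by the maximum principle. The rest is the usual computation for a linear equation (Lemma \ref{lm: bounds}). This replaces the auxiliary control problem and all the stochastic analysis attached to it.

The first inequality survives when $Q$ is replaced by $\min(Q,R)$. We can therefore work with a \emph{bounded} nonlinearity, for which existence follows in a few lines from linear theory (Lemma \ref{lm: existence}). The linear theorem, due to Krylov and Priola \cite{KP}, is stated in Appendix \ref{app: A}. For the verification (Proposition \ref{prop: verification}) we use the classical idea of the martingale method that marginal utility along the optimal wealth is a state price density, cf. \cite{KLSX}. It gives optimality and uniqueness together, for both signs of $a$.

\medskip
\noindent\textbf{Notations:}
We write $z=(x,y)$ and $r=(p,q)$ for points of $E=\R^n\times\R^d$. The transpose of a matrix $A$ is $A'$, and $|A|^2=\trace(A'A)$. Partial derivatives are written $f_t$, $f_z$, $f_{zz}$. The letter $C$ denotes constants which may change from line to line.

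A function on $[0,T]\times E$ is called \emph{Lipschitz} if it is continuous, and Lipschitz in $z$ uniformly in $t$. It belongs to $C^{1,2}([0,T]\times E)$ if $f$, $f_t$, $f_z$, $f_{zz}$ are continuous on $[0,T]\times E$. By $C^{0,k}$ we mean the Fr\'echet space of functions which are continuous on $[0,T]\times E$ together with their $z$-derivatives up to order $k$, with locally uniform convergence of all of these.

Finally, $\|f\|_{1/2}$ and $\|f\|_{5/2}$ are the suprema over $t$ of the norms of $f(t,\cdot)$ in the H\"older spaces $C_b^{1/2}(E)$ and $C_b^{2+1/2}(E)$.

\section{The model and the main result} \label{sec: model}

Fix $T>0$. Let $\tilde W=(B,W)$ be a standard Brownian motion in $\R^m\times\R^d$ on a complete probability space $(\Omega,\mathcal F,\PP)$, with its completed natural filtration. The log-prices $X$ and the factors $Y$ form the $E$-valued process $Z=(X,Y)$, with
\begin{equation} \label{eq: Z}
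\begin{split}
 dX_s&=\tilde\mu_1(s,Z_s)\,ds+\sigma_1(s,Z_s)\,dB_s+\sigma_2(s,Z_s)\,dW_s,\\
 dY_s&=\mu_2(s,Y_s)\,ds+dW_s .
\end{split}
\end{equation}
We put
\[
 \mu=\begin{pmatrix}\tilde\mu_1\\ \mu_2\end{pmatrix},\quad
 \Sigma=\begin{pmatrix}\sigma_1&\sigma_2\\0&\Id\end{pmatrix},\quad
 \sigma=(\sigma_1\;\;\sigma_2),\quad M=\sigma\sigma',\quad
 \mu_1^i=\tilde\mu_1^i+\tfrac12M^{ii}.
\]
Thus $dZ=\mu\,ds+\Sigma\,d\tilde W$, and $\mu_1$ is the vector of mean rates of return.

\begin{condition} \label{cond: A}
The functions $\tilde\mu_1$, $\mu_2$ and $\sigma$ are Lipschitz.
\end{condition}

\begin{condition} \label{cond: B}
The matrix $\sigma_1\sigma_1'$ is everywhere invertible, and the functions $\sigma$, $(\sigma_1\sigma_1')^{-1}$ and $M^{-1/2}\mu_1$ are bounded.
\end{condition}

By Condition \ref{cond: A}, equation (\ref{eq: Z}) has a unique strong solution for every starting point. In Condition \ref{cond: B}, $M$ is invertible because $M\geq\sigma_1\sigma_1'$. The market price of risk and the orthogonal projection onto the range of $\sigma'$ are
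\[
 \lambda=\sigma'M^{-1}\mu_1\quad\text{and}\quad P=\sigma'M^{-1}\sigma .
\]
Note that $P\lambda=\lambda$.

\begin{lemma} \label{lm: coefficients}
Under Conditions \ref{cond: A} and \ref{cond: B}, the functions $\Sigma$, $M^{-1}$, $\mu_1$, $\lambda$ and $P$ are bounded and Lipschitz, and $|r|\leq C|\Sigma(t,z)'r|$ for all $(t,z,r)$.
\end{lemma}

\begin{proof}
Sums and products of bounded Lipschitz functions are bounded and Lipschitz, and so are their inverses when these are bounded. This covers $\Sigma$, $M$, $M^{-1}$ and $P$. The function $\mu_1$ is Lipschitz by its definition, and it is bounded since $\mu_1=M^{1/2}(M^{-1/2}\mu_1)$. This covers $\lambda$. Finally $\Sigma'r=(\sigma_1'p,\ \sigma_2'p+q)$, so $|p|\leq C|\Sigma'r|$ and $|q|\leq|\Sigma'r|+C|p|$.
\end{proof}

\begin{remark} \label{rmk: hypotheses} \
\begin{enumerate}
\item Condition \ref{cond: A} follows from Condition 1 of \cite{AT}, and Condition \ref{cond: B} is contained in Conditions $2_2)$ and $2_4)$ there. Theorem \ref{thm: main} below therefore includes \cite[Theorem 2.4]{AT}. We do not use the other hypotheses of \cite{AT}, among them the $C^{1,2}$ regularity of $\sigma$, the square-root growth of $\mu_2$, and Condition 3.
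\item No result of \cite{AT} is used. In particular we avoid \cite[Lemma A.1]{AT}, where a cost $\E\int_t^TL\,ds$ is differentiated in the starting point without the derivative of the flow. That formula can fail when the volatility depends on the state. For $dZ=Z\,dW$ and $L=z^2$, the derivative is $2z(e^{T-t}-1)$, whereas the formula gives $2z(T-t)$.
\end{enumerate}
\end{remark}

A control is a progressively measurable $\R^n$-valued process $\pi$, whose coordinates are the fractions of wealth held in the risky assets. As in \cite{AT,Pham}, it belongs to the admissible set $\Ac$ if
\[
 \sup_{s}\E\big[\exp\big(\veps|\sigma(s,Z_s)'\pi_s|^2\big)\big]<\infty\quad\text{for some }\veps>0.
\]
Since $|\sigma'\pi|$ is comparable to $|\pi|$, this condition does not depend on the starting point of $Z$. Bounded controls are admissible, and admissible controls are a.s. square integrable in time.

Given $(t,\wlth,z)\in[0,T]\times(0,\infty)\times E$, let $Z$ start from $Z_t=z$. With $\theta_s=\sigma(s,Z_s)'\pi_s$, the wealth is the positive solution on $[t,T]$ of
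\begin{equation} \label{eq: wealth}
 \frac{d\Wlth_s}{\Wlth_s}=\pi_s'(\mu_1\,ds+\sigma\,d\tilde W_s)=\theta_s\cdot(\lambda\,ds+d\tilde W_s),\qquad \Wlth_t=\wlth,
\end{equation}
the coefficients being evaluated at $(s,Z_s)$. Fix $a<1$, $a\neq0$, and define
\[
 U(\wlth)=\frac{\wlth^a}{a},\qquad J(t,\wlth,z,\pi)=\E[U(\Wlth_T)],\qquad v(t,\wlth,z)=\sup_{\pi\in\Ac}J(t,\wlth,z,\pi).
\]
The expectation exists in $[-\infty,\infty]$, because $U$ has constant sign.

\begin{theorem} \label{thm: main}
Under Conditions \ref{cond: A} and \ref{cond: B}:
\begin{enumerate}
\item $v(t,\wlth,z)=\wlth^av(t,1,z)$, and $v(\cdot,1,\cdot)\in C^{1,2}([0,T]\times E)$;
\item for every $(t,\wlth,z)$ there is an optimal control $\hat\pi\in\Ac$. It is bounded, and it is unique up to $ds\otimes d\PP$-null subsets of $[t,T]\times\Omega$.
\end{enumerate}
\end{theorem}

\section{The semilinear HJB equation} \label{sec: HJB}

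For $v=U(\wlth)g(t,z)$ with $g>0$, the HJB equation becomes, after maximization over $\pi$,
\begin{equation} \label{eq: g}
 g_t+\frac12\trace(\Sigma'g_{zz}\Sigma)+\mu\cdot g_z+\frac{a}{2(1-a)}\Big|\lambda+\frac{P\Sigma'g_z}{g}\Big|^2g=0,\qquad g(T,\cdot)=1 .
\end{equation}
The formal derivation is not needed, since the link between (\ref{eq: g}) and $v$ is proved in Section \ref{sec: verification}.

Substitute $g=w^{2-a}$ with $w>0$. Then
\[
 (g_t,\ g_z,\ g_{zz})=(2-a)w^{1-a}\Big(w_t,\ w_z,\ w_{zz}+(1-a)\frac{w_zw_z'}{w}\Big).
\]
Expanding the square and dividing by $(2-a)w^{1-a}$, we see that (\ref{eq: g}) is equivalent to
\begin{equation} \label{eq: w}
 \Lc w+cw+\frac{Q(t,z,w_z)}{w}=0,\qquad w(T,\cdot)=1,
\end{equation}
where
\[
 \Lc w=w_t+\frac12\trace(\Sigma'w_{zz}\Sigma)+b\cdot w_z,\quad
 b=\mu+\frac{a\,\Sigma\lambda}{1-a},\quad
 c=\frac{a|\lambda|^2}{2(1-a)(2-a)},
\]
and
\begin{align*}
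 Q(t,z,r)&=\frac{1-a}{2}|\Sigma'r|^2+\frac{a(2-a)}{2(1-a)}|P\Sigma'r|^2\\
 &=\frac{1-a}{2}|(\Id-P)\Sigma'r|^2+\frac{1}{2(1-a)}|P\Sigma'r|^2 .
\end{align*}
Both coefficients in the last line are positive, which is the reason for the exponent $2-a$. By Lemma \ref{lm: coefficients}, the matrix of the quadratic form $Q$ is bounded, Lipschitz and uniformly positive definite. Moreover $c$ is bounded and Lipschitz, and $b$ is Lipschitz, hence of linear growth.

From now on $\rho=|z-\bar z|$, and a bar over a function means that it is evaluated at $\bar z$ instead of $z$. We have $|Q-\bar Q|\leq C\rho|r|^2\leq C\rho\,\bar Q$. So we can fix $K\geq1$ such that, for all $t$, $r$ and $z\neq\bar z$,
\begin{gather}
 |c|\leq K,\qquad |c-\bar c|\leq K\rho,\qquad |b-\bar b|+\frac{|\Sigma-\bar\Sigma|^2}{2\rho}\leq K\rho, \label{eq: K}\\
 Q(t,z,r)\leq(1+K\rho)\,Q(t,\bar z,r). \label{eq: Q ratio}
\end{gather}

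\begin{theorem} \label{thm: PDE}
Under Conditions \ref{cond: A} and \ref{cond: B}, problem (\ref{eq: w}) has a solution $w\in C^{1,2}([0,T]\times E)$ such that
\begin{equation} \label{eq: bounds}
 e^{-KT}\leq w\leq e^{KT}\quad\text{and}\quad|w_z|\leq Ke^{4KT}.
\end{equation}
\end{theorem}

For the proof we cut off the nonlinear term outside the range (\ref{eq: bounds}). Let $R$ be the supremum of $Q(t,z,r)$ over all $(t,z)$ and all $|r|\leq Ke^{4KT}$, and consider
\begin{equation} \label{eq: cut}
 \Lc w+cw+F(t,z,w,w_z)=0,\qquad w(T,\cdot)=1,
\end{equation}
where
\[
 F(t,z,u,r)=\frac{\min(Q(t,z,r),R)}{\max(u,e^{-KT})}.
\]
The numerator equals $R$ when $r$ is outside a fixed ball. Hence $F$ is bounded, continuous, and Lipschitz in $(z,u,r)$ uniformly in $t$. It vanishes for $r=0$.

We shall use the following standard form of the maximum principle.

\begin{lemma} \label{lm: max}
On $[0,T]\times\R^k$ let $\Gc\phi=\phi_t+\frac12\trace(\alpha'\,\nabla^2\phi\,\alpha)+\beta\cdot\nabla\phi$, where $|\alpha(t,\xi)|+|\beta(t,\xi)|\leq C(1+|\xi|)$. Let $\phi$ be continuous and bounded above, with $\phi(T,\cdot)\leq0$. Suppose that on the set $\{\phi>0\}$ the function $\phi$ is $C^{1,2}$ and, for some constant $C_0$,
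\begin{equation} \label{eq: sub}
 \Gc\phi\geq-C_0(\phi+|\nabla\phi|).
\end{equation}
Then $\phi\leq0$ everywhere.
\end{lemma}

\begin{proof}
For large $\gamma$, the function $\psi=e^{\gamma(T-t)}(1+|\xi|^2)$ satisfies $\Gc\psi<-C_0(\psi+|\nabla\psi|)$. If $\phi$ is positive somewhere, then $\phi/\psi$ attains a maximum $\veps>0$, at a point with $t<T$. The function $\phi-\veps\psi$ has a maximum equal to zero at that point. So there $\phi=\veps\psi$, $\nabla\phi=\veps\nabla\psi$ and $\Gc\phi\leq\veps\,\Gc\psi$, which contradicts (\ref{eq: sub}).
\end{proof}

\begin{lemma} \label{lm: existence}
Under Conditions \ref{cond: A} and \ref{cond: B}, problem (\ref{eq: cut}) has a bounded solution $w\in C^{1,2}([0,T]\times E)$.
\end{lemma}

\begin{proof}
For $\kappa\geq1$, let $\Kc$ be the closed convex set of all $h\in C^{0,1}$ such that $(h,h_z)$ is $\kappa$-Lipschitz in $z$ for every $t$. For $h\in\Kc$ put $f=F(t,z,h,h_z)$. Since $F$ is bounded and Lipschitz,
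\[
 |f|\leq C\quad\text{and}\quad|f-\bar f|\leq C\min(1,\kappa\rho)\leq C\sqrt{\kappa\rho}.
\]
By Theorem \ref{thm: linear}, the linear problem $\Lc w+cw+f=0$, $w(T,\cdot)=1$ has a unique bounded $C^{1,2}$ solution $w=\Phi h$, and $\|\Phi h\|_{5/2}\leq C\sqrt\kappa$ with $C$ independent of $\kappa$ and $h$. We can therefore fix $\kappa$ so large that $\Phi(\Kc)\subset\Kc$.

The linear equation also bounds $(\Phi h)_t$ on compact sets, uniformly in $h\in\Kc$. By the Arzel\`a--Ascoli theorem and the interpolation inequality (\ref{eq: interpolation}), $\Phi(\Kc)$ is relatively compact in $C^{0,2}$. If $h_j\to h$ in $\Kc$, we may pass to the limit in the linear equation, integrated in $t$. It follows that every cluster point of $\Phi h_j$ in $C^{0,2}$ is a bounded $C^{1,2}$ solution of the problem defining $\Phi h$, and so equals $\Phi h$.

Thus $\Phi$ maps the nonempty closed convex subset $\Kc$ of the Fr\'echet space $C^{0,1}$ continuously into a compact subset of $\Kc$. By the Schauder--Tychonoff theorem \cite[Theorems 3.20 and 5.28]{Rudin}, such a map has a fixed point. This fixed point solves (\ref{eq: cut}).
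\end{proof}

The next lemma is the main step.

\begin{lemma} \label{lm: bounds}
Under Conditions \ref{cond: A} and \ref{cond: B}, every bounded solution $w\in C^{1,2}([0,T]\times E)$ of (\ref{eq: cut}) satisfies (\ref{eq: bounds}).
\end{lemma}

\begin{proof}
1. For either choice of sign, $\phi=\pm(w-e^{\pm K(T-t)})$ vanishes at $t=T$, and
\[
 \Lc\phi=(K\mp c)\,e^{\pm K(T-t)}-c\phi\mp F(t,z,w,w_z)\geq-K|\phi|-C|\phi_z| .
\]
Lemma \ref{lm: max} gives $\phi\leq0$, so $e^{-KT}\leq w\leq e^{KT}$. In particular the denominator of $F(t,z,w,r)$ is $w$.

2. On $[0,T]\times E\times E$ define
\[
 \phi(t,z,\bar z)=w(t,z)-w(t,\bar z)-\ell(t)\rho,\qquad \ell(t)=Ke^{KT}e^{3K(T-t)} .
\]
This function is continuous, bounded above, and nonpositive at $t=T$. It is enough to prove that $\phi\leq0$, since $\ell\leq Ke^{4KT}$. Let $\Gc$ be the operator of Lemma \ref{lm: max} with
\[
 \alpha=\begin{pmatrix}\Sigma\\ \bar\Sigma\end{pmatrix},\qquad \beta=\begin{pmatrix}b\\ \bar b\end{pmatrix}.
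\]
It acts as $\Lc$ on functions of $(t,z)$ alone, and on functions of $(t,\bar z)$ alone. We check (\ref{eq: sub}) at a point where $\phi>0$. At such a point $\rho>0$, so $\phi$ is $C^{1,2}$ nearby, and (\ref{eq: cut}) gives
\begin{equation} \label{eq: three terms}
 -\Gc\phi=\big[F(t,z,w,w_z)-F(t,\bar z,\bar w,\overline{w_z})\big]+\big[cw-\bar c\bar w\big]+\Gc(\ell\rho).
\end{equation}

By step 1 we have $\ell\geq K\bar w$, so $\phi>0$ implies $w>(1+K\rho)\bar w$. Together with (\ref{eq: Q ratio}) this gives, for every $r$,
\[
 F(t,z,w,r)\leq\frac{(1+K\rho)\min(Q(t,\bar z,r),R)}{w}\leq F(t,\bar z,\bar w,r).
\]
Take $r=w_z$ and note that $w_z-\overline{w_z}=\phi_z+\phi_{\bar z}$. As $F$ is Lipschitz in $r$, the first term of (\ref{eq: three terms}) is at most $C|\nabla\phi|$.

For the second term, (\ref{eq: K}) and $K\bar w\leq\ell\leq K\ell$ give
\[
 cw-\bar c\bar w=c(\phi+\ell\rho)+(c-\bar c)\bar w\leq K\phi+2K\ell\rho .
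\]
For the third, the Hessian of the Euclidean norm at $z-\bar z$ is at most $\Id/\rho$, so
\[
 \Gc(\ell\rho)\leq-3K\ell\rho+\ell\Big(|b-\bar b|+\frac{|\Sigma-\bar\Sigma|^2}{2\rho}\Big)\leq-2K\ell\rho .
\]
Adding the three bounds, we get $-\Gc\phi\leq K\phi+C|\nabla\phi|$. Lemma \ref{lm: max} now gives $\phi\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: PDE}]
Let $w$ be given by Lemma \ref{lm: existence}. It satisfies (\ref{eq: bounds}) by Lemma \ref{lm: bounds}. Hence $w\geq e^{-KT}$ and $Q(t,z,w_z)\leq R$, so that (\ref{eq: cut}) reduces to (\ref{eq: w}).
\end{proof}

\section{Solution of the stochastic optimal control problem} \label{sec: verification}

By Theorem \ref{thm: PDE}, $g=w^{2-a}$ is a positive $C^{1,2}$ solution of (\ref{eq: g}), and $g_z/g=(2-a)w_z/w$ is bounded. Theorem \ref{thm: main} is therefore a consequence of the following proposition.

\begin{prop} \label{prop: verification}
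Assume Conditions \ref{cond: A} and \ref{cond: B}. Let $g\in C^{1,2}([0,T]\times E)$ be a positive solution of (\ref{eq: g}) with $g_z/g$ bounded. Then $v(t,\wlth,z)=U(\wlth)g(t,z)$ for all $(t,\wlth,z)$. The bounded control
\begin{equation} \label{eq: optimal}
 \hat\pi_s=\frac{1}{1-a}\Big[M^{-1}\Big(\mu_1+\frac{\sigma\Sigma'g_z}{g}\Big)\Big](s,Z_s),\qquad t\leq s\leq T,
\end{equation}
is optimal, and every optimal control equals $\hat\pi$ a.e. on $[t,T]\times\Omega$.
\end{prop}

\begin{proof}
All functions below are evaluated at $(s,Z_s)$. Put $\zeta=\Sigma'g_z/g$ and $\hat\theta=\sigma'\hat\pi$. By Lemma \ref{lm: coefficients}, $\zeta$, $\hat\pi$ and $\hat\theta$ are bounded, so $\hat\pi\in\Ac$. From (\ref{eq: optimal}) and $P\hat\theta=\hat\theta$ we have
\begin{equation} \label{eq: theta}
 (1-a)\hat\theta=\lambda+P\zeta,\qquad \hat\theta\cdot(\lambda+\zeta)=(1-a)|\hat\theta|^2 .
\end{equation}
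Let $\hat\Wlth$ be the wealth generated by $\hat\pi$, and define $D_s=\hat\Wlth_s^{a-1}g(s,Z_s)$.

1. It\^o's formula, with (\ref{eq: g}) and (\ref{eq: wealth}), gives
\begin{align*}
 \frac{dg}{g}&=\zeta\cdot d\tilde W-\frac{a(1-a)}{2}|\hat\theta|^2\,ds,\\
 \frac{d\hat\Wlth^{a-1}}{\hat\Wlth^{a-1}}&=-(1-a)\,\hat\theta\cdot(\lambda\,ds+d\tilde W)+\frac{(1-a)(2-a)}{2}|\hat\theta|^2\,ds .
\end{align*}
By the product rule, the drift of $dD/D$ is $(1-a)\big[(1-a)|\hat\theta|^2-\hat\theta\cdot(\lambda+\zeta)\big]$, which is zero by (\ref{eq: theta}). Therefore
\[
 dD=D\,\eta\cdot d\tilde W,\qquad \eta=\zeta-(1-a)\hat\theta=(\Id-P)\zeta-\lambda .
\]

2. Let $\pi\in\Ac$ have wealth $\Wlth$. Since $\theta=\sigma'\pi$ lies in the range of $P$, we have $\theta\cdot(\lambda+\eta)=0$, and so
\[
 d(D\Wlth)=D\Wlth\,(\theta+\eta)\cdot d\tilde W .
\]
Thus $D\Wlth$ is a positive local martingale, hence a supermartingale. The process $D\hat\Wlth$ is a martingale, because $\hat\theta+\eta$ is bounded. Consequently
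\begin{equation} \label{eq: budget}
 \E[D_T\Wlth_T]\leq\wlth^ag(t,z)=\E[D_T\hat\Wlth_T].
\end{equation}
As $D_T\hat\Wlth_T=aU(\hat\Wlth_T)$, the equality says that $J(t,\wlth,z,\hat\pi)=U(\wlth)g(t,z)$.

3. The derivative of $U$ at $\hat\Wlth_T$ is $D_T$. By strict concavity of $U$,
\[
 \Delta=U(\hat\Wlth_T)+D_T(\Wlth_T-\hat\Wlth_T)-U(\Wlth_T)\geq0,
\]
with equality only where $\Wlth_T=\hat\Wlth_T$. By (\ref{eq: budget}),
\[
 0\leq\E[\Delta]\leq J(t,\wlth,z,\hat\pi)-J(t,\wlth,z,\pi).
\]
So $\hat\pi$ is optimal and $v(t,\wlth,z)=U(\wlth)g(t,z)$.

4. If $\pi$ is also optimal, then $\Delta=0$ and $\Wlth_T=\hat\Wlth_T$ a.s. The continuous supermartingale $D(\Wlth-\hat\Wlth)$ then vanishes at times $t$ and $T$, hence on all of $[t,T]$. So $\ln\Wlth-\ln\hat\Wlth=0$, and its quadratic variation $\int_t^T|\sigma'(\pi_s-\hat\pi_s)|^2\,ds$ is zero. Since $\sigma'$ is injective, $\pi=\hat\pi$ a.e.
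\end{proof}

\appendix
\section{Appendix} \label{app: A}

We state here the linear result used in Lemma \ref{lm: existence}. We also recall the interpolation inequality for H\"older norms: for every closed ball $\Oc\subset E$ and every $\veps>0$,
\begin{equation} \label{eq: interpolation}
 \|h\|_{C^2(\Oc)}\leq\veps\|h\|_{C^{2+1/2}(\Oc)}+C(\veps,\Oc)\|h\|_{C^0(\Oc)} .
\end{equation}

\begin{theorem}[Krylov and Priola] \label{thm: linear}
Let $\Sigma$, $b$ and $c$ be Lipschitz, with $\Sigma$ and $c$ bounded and $\Sigma\Sigma'$ uniformly positive definite. For every continuous $f$ with $\|f\|_{1/2}<\infty$, the problem
\[
 w_t+\frac12\trace(\Sigma'w_{zz}\Sigma)+b\cdot w_z+cw+f=0,\qquad w(T,\cdot)=1,
\]
has a unique bounded solution $w\in C^{1,2}([0,T]\times E)$. It satisfies $\|w\|_{5/2}\leq C(1+\|f\|_{1/2})$, with $C$ independent of $f$.
\end{theorem}

This is \cite[Theorem 2.8]{KP} with H\"older exponent $1/2$, up to two routine adjustments. That theorem allows an unbounded drift, since it asks for uniform H\"older continuity of the coefficients in $z$ only at distances $|z-\bar z|\leq1$.

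First, the zero order coefficient is there bounded above by a negative constant. This is arranged by taking $e^{-\gamma(T-t)}w$ as the unknown, with $\gamma=1+\sup|c|$.

Second, the solution is there a continuous function with $\|w\|_{5/2}<\infty$ which satisfies the equation integrated in $t$. Inequality (\ref{eq: interpolation}), applied to $w(t,\cdot)-w(s,\cdot)$, shows that $w_z$ and $w_{zz}$ are jointly continuous. As our coefficients and $f$ are continuous, the integrated equation then gives $w\in C^{1,2}([0,T]\times E)$. Uniqueness among all bounded $C^{1,2}$ solutions follows from Lemma \ref{lm: max}, applied to the difference of two solutions.

\end{document}
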